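# OPEN FAMILIES OF CONVEX HULLS WITH NO SEMIDEFINITE REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild assumptions, the convex hull of a compact set defined by two quadratic inequalities has a semidefinite representation (SDr). We show that this does not extend to three quadratic inequalities, even for *generic* data. For every $n\ge37$ we construct an intersection of two concentric ellipsoids in $\mathbb R^n$, with a concentric ball removed, whose convex hull has no SDr and still has none after every sufficiently small perturbation of the three quadrics. More generally, fix $n\ge 37$ and degrees $d_1,\dots,d_m\ge2$, at least one of them even. Almost all compact sets defined by inequalities of these degrees have a SDr convex hull if and only if the list of degrees is $(2)$ or $(2,2)$. For every other such list, the counterexamples contain a nonempty open set of coefficients.

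*Key words and phrases.* Convex hulls; semidefinite representation; quadratic inequalities; genericity; sums of squares.

## 1. Introduction

A convex set is *semidefinite representable* (a SDr set) if it is a linear projection of the solution set of a linear matrix inequality (LMI). We study the convex hull of a compact set

$$\mathbf K(g)=\{x\in\mathbb R^n:\ g_j(x)\ge0,\ j=1,\dots,m\},\qquad g\in\mathcal P_{n,d}:=\prod_{j=1}^m\mathbb R[X]_{d_j},$$

where $\mathbb R[X]_{d_j}$ is the space of polynomials of degree at most $d_j$.

Lasserre [9] obtained a SDr of $\mathrm{co}(\mathbf K(g))$ whenever almost all affine polynomials positive on $\mathbf K(g)$ have Schmüdgen or Putinar certificates of bounded degree. These are the S-BDR and PP-BDR properties. His main nonconvex example [9, Theorem 3] consists of two *centered* quadrics $g_j=c_j-X^TA_jX$, where $\mathbf K(g)$ has nonempty interior and some nonnegative combination of the $A_j$ is positive definite. He presents it as a generic result. This suggests a question: for which degrees $d=(d_1,\dots,d_m)$ is the convex hull SDr for generic data?

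The closest earlier results are the following.

- Yildiran [15] described the convex hull of any two strict quadratic inequalities by LMIs. For three quadratic inequalities, Dey, Muñoz and Serrano [5] and Blekherman and Dunbar [2] describe it by aggregations, under additional hypotheses.
- Helton and Nie [8] obtain a SDr under curvature assumptions. Nie [11] shows that, under the archimedean condition, the moment hierarchy is finitely convergent for generic constraints and objective.
- Non-exposed faces prevent the construction of [9] from being exact [10], but they do not exclude other SDrs.
- Scheiderer [14] found convex semialgebraic sets with no SDr at all. Further examples are in [3, 6, 12].

The latter examples are special sets, such as moment cones, copositive cones and hyperbolicity cones. They do not tell us whether a small change in the coefficients of a few inequalities restores representability.

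**Contribution.** We answer the question for nonlinear inequalities in dimension $n\ge37$, when at least one degree is even.

**I.** We give a local obstruction to the existence of any SDr. It concerns a single supporting hyperplane, whose contact with $\mathbf K(g)$ is of the type $\theta^{14}+z^4+\|\xi\|^2$ (Theorem 4). Under a rank condition, the obstruction survives all small perturbations of $g$ (Theorem 6).

**II.** We realize the obstruction with three centered quadrics. We then force the rank condition by adding variables, *without adding inequalities or raising degrees*. This gives an open set of counterexamples with three quadrics for every $n\ge37$ (Theorem 9).

**III.** We obtain an open set of counterexamples whenever $n\ge 37$, some $d_j$ is even, and $\sum_j(d_j-1)\ge3$ (Theorem 10). If all $d_j\ge2$, this leaves only one or two quadrics, where the answer is positive by [15].

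## 2. An obstruction to semidefinite representation

### 2.1. Notation and definitions

We abbreviate "sum of squares" to s.o.s. We write $u\asymp v$ if $cv\le u\le Cv$ near the point considered, for some constants $c,C>0$.

A *factorization of size $N$* of a function $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ is an identity $\Phi(x,y)=\operatorname{tr}(A(x)B(y))$ with $N\times N$ matrices $A(x),B(y)\succeq0$. We use the following form of the factorization theorem of Gouveia, Parrilo and Thomas [7].

> **(F)** If $\Omega$ has a SDr of size $N$, then the function $(x,\ell)\mapsto\ell(x)$, for $x\in\Omega$ and $\ell$ affine and nonnegative on $\Omega$, has a factorization of size $N+1$.

This is semidefinite duality, applied in the smallest face of the semidefinite cone that contains the feasible matrices.

The next lemma uses a rescaling in the spirit of [4].

**Lemma 1.** *Let $\Phi_\nu\to\Phi$ pointwise, where every $\Phi_\nu$ has a factorization of size $N$ and $\beta(y):=\sup_x\Phi(x,y)$ is finite for every $y$. Then $\Phi$ has a factorization of size $N$ with $\operatorname{tr}A(x)\le N$ and $\operatorname{tr}B(y)\le\beta(y)$.*

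*Proof.* By Tychonoff's theorem it suffices to treat finite $\mathcal X$ and $\mathcal Y$. Compress a factorization of $\Phi_\nu$ to the range of $\sum_xA(x)$, and let $\bar A$ maximize the determinant on the convex hull of the $A(x)$. After a congruence, $\bar A=I$. Optimality gives $\operatorname{tr}(A(x)-I)\le0$. Moreover $\operatorname{tr}B(y)=\operatorname{tr}(\bar AB(y))\le\max_x\Phi_\nu(x,y)$. Pad the matrices with zeros and take a convergent subsequence. □

### 2.2. A family of bivariate polynomials

Let $\mathcal F$ be the set of polynomials

$$f(\theta,z)=z^4+(\beta_0+\beta_1\theta)\,z+h(\theta),\qquad \deg h\le6,$$

that are nonnegative on $\mathbb R^2$.

**Lemma 2.** *For every $\kappa\ge0$ and every integer $q\ge1$, there is $f\in\mathcal F$ such that $f(\theta,s^q)+\kappa s^{4q}$ is not s.o.s. in $\mathbb R[\theta,s]$.*

*Proof.* Let $0<\epsilon<1$ and $\Pi=(\theta-\epsilon)(\theta-1)(\theta-1/\epsilon)$. Let $H$, of degree at most 5, match the value and the derivative of $3|\theta|^{4/3}$ at the three roots of $\Pi$. Then $(3|\theta|^{4/3}-H)/\Pi^2$ is bounded on $\mathbb R$. So for large $L$, the polynomial $h=H+L\Pi^2$ satisfies $h\ge3|\theta|^{4/3}$, with equality at these roots. Since $\min_z(z^4-4\theta z)=-3|\theta|^{4/3}$, we have $f_\epsilon:=z^4-4\theta z+h\in\mathcal F$.

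Suppose that for every $\epsilon$,

$$f_\epsilon(\theta,s^q)+\kappa s^{4q}=\Big\|\sum_jp_j(\theta)s^j\Big\|^2$$

with vectors of polynomials $p_j$. Give $\theta$ weight $2q$ and $s$ weight 3. Terms of highest weight cannot cancel in a s.o.s., so $2q\deg p_j+3j\le6q$. Thus $j\le2q$, and $p_j$ is *affine* for $j\ge q$. The length of the vectors may be taken to depend only on $q$.

At each root $\theta$ of $\Pi$, the substitution $s\mapsto\theta^{1/(3q)}s$ turns the left side into

$$\theta^{4/3}\big((1+\kappa)s^{4q}-4s^q+3\big).$$

By equivalence of norms on polynomials of degree at most $2q$, we get $\|p_j(\theta)\|\le C\theta^{\gamma_j}$ at these roots. Here $\gamma_j=(2q-j)/(3q)$, and $C$ does not depend on $\epsilon$. For $q\le j<2q$ we have $0<\gamma_j<1$, and so

$$\|p_j(1)\|=\frac{\|p_j(\epsilon)+\epsilon\,p_j(1/\epsilon)\|}{1+\epsilon}\le C(\epsilon^{\gamma_j}+\epsilon^{1-\gamma_j})\longrightarrow0 .$$

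Set $\theta=1$ and let $\epsilon\to0$ along a subsequence. We obtain

$$(1+\kappa)s^{4q}-4s^q+3=\|v\,s^{2q}+r(s)\|^2$$

with a constant vector $v$ and $\deg r<q$. The terms of degree less than $2q$ give $\|r(s)\|^2=3-4s^q$, which is false at $s=1$. □

The next proof uses Scheiderer's idea of taking lowest-order terms at a generic point [14], in the language of factorizations used by Fawzi [6]. The role of power substitutions was found by Bodirsky, Kummer and Thom [3, Theorem 3.15].

**Lemma 3.** *For every $\kappa\ge0$, the function $\Phi((\theta,z),f)=f(\theta,z)+\kappa z^4$ on $(0,1)^2\times\mathcal F$ has no factorization.*

*Proof.* Suppose it has one. By Lemma 1 we may assume $\operatorname{tr}A\le N$. Choose $f_1,\dots,f_r$ such that the $B(f_i)$ span all the $B(f)$. We may replace $A(x)$ by any matrix $A\succeq0$ with $\operatorname{tr}A\le N$ and $\operatorname{tr}(AB(f_i))=\Phi(x,f_i)$ for all $i$. So, by semialgebraic choice, we may take $A$ semialgebraic.

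Let $U$ be the span of the entries of $A^{1/2}$. It is a finite-dimensional space of bounded semialgebraic functions. Every $f+\kappa z^4$ is a s.o.s. of elements of $U$, namely of the entries of $A^{1/2}B(f)^{1/2}$.

For all but finitely many $\theta_0\in(0,1)$, each element $u$ of a basis of $U$ has two properties near $(\theta_0,0)$. It is continuous for $z>0$. It is also a root of a polynomial whose leading coefficient and discriminant are powers of $z$ times units. Fix such a $\theta_0$. By the Abhyankar–Jung theorem [13], for some $q$ these roots are convergent power series in $\theta-\theta_0$ and $z^{1/q}$, divided by a power of $z$. Boundedness excludes poles. Hence all the functions $u(\theta_0+\theta,s^q)$, $u\in U$, are convergent power series in $(\theta,s)$.

Choose a basis $(u_i)$ of this space of series whose lowest homogeneous parts $u_i^0$, of degrees $m_i$, are linearly independent. Then $u_i^\epsilon:=\epsilon^{-m_i}u_i(\epsilon\theta,\epsilon s)$ tends to $u_i^0$ uniformly on $[0,1]^2$.

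If $f\in\mathcal F$, then $\epsilon^{4q}f((\theta-\theta_0)/\epsilon,z/\epsilon^q)$ is also in $\mathcal F$. Its s.o.s. representation gives, for small $\epsilon$,

$$f(\theta,s^q)+\kappa s^{4q}=(u^\epsilon)^TG_\epsilon\,u^\epsilon\quad\text{on }(0,1)^2,\qquad G_\epsilon\succeq0 .$$

Integrate over the square. The matrices $\int u^\epsilon(u^\epsilon)^T$ have a positive definite limit, so the $G_\epsilon$ are bounded. In the limit, $f(\theta,s^q)+\kappa s^{4q}$ is a s.o.s. of polynomials. As $q$ does not depend on $f$, this contradicts Lemma 2. □

### 2.3. Flat points

Let $\mathcal O$ be the ring of convergent power series in $\theta$, $z$ and a vector of variables $\xi$. Give $\theta$ weight 2, $z$ weight 7, and each $\xi_i$ weight 14. Let $W_k$ be the ideal generated by the monomials of weight at least $k$, and put

$$\omega=|\theta|^7+z^2+\|\xi\|.$$

By weighted scaling, $u\in W_{14}$ if and only if $u=O(\omega)$. Likewise $F\asymp\omega^2$ if and only if $F\in W_{28}$ and its part of weight 28 is positive away from the origin. The quotient $\mathcal O/W_{14}$ has dimension 11, with basis $1,\theta,\dots,\theta^6,z,z\theta,z\theta^2,z\theta^3$.

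**Definition 1.** Let $\mathbf K(g)$ be compact. A *flat point* of $g$ is a point $p$, together with an affine polynomial $\tau$ and analytic functions $\theta,z,\xi$ near $p$, such that:

1. $(\theta,z,\xi,g_1,\dots,g_m)$ is a system of local coordinates vanishing at $p$;
2. $\tau(p)=0$, and $\tau>0$ on $\mathbf K(g)\setminus\{p\}$;
3. on $M=\{g=0\}$, the series $F:=\tau|_M$ and $\lambda_j:=(\partial\tau/\partial g_j)|_M$ satisfy $F\asymp\omega^2$ and $\lambda_j(0)>0$ for all $j$.

Let $V\subset\mathcal O$ be the space of restrictions to $M$ of affine polynomials. The flat point is *full* if $V+W_{14}=\mathcal O$.

Condition 1 implies that $\mathbf K(g)$ has nonempty interior. Condition 3 gives

$$\tau\asymp\omega^2+\sum_jg_j\qquad\text{on }\mathbf K(g)\text{ near }p.\tag{2.1}$$

**Theorem 4.** *Suppose that $g$ has a flat point at which $V+W_{14}$ contains $1,\theta,\dots,\theta^6,z,z\theta$, for instance a full one. Then $\mathrm{co}(\mathbf K(g))$ has no SDr.*

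*Proof.* Denote these nine monomials by $m_\alpha=\theta^iz^j$, $\alpha=(i,j)$. Choose affine polynomials $u_\alpha$ with $u_\alpha-m_\alpha=O(\omega)$ on $M$. Extend $\theta$ and $z$ by zero outside a small neighborhood of $p$. By (2.1), condition 2 and compactness, there is $C$ with

$$z^4+\sum_\alpha(u_\alpha-m_\alpha)^2\le C\tau\qquad\text{on }\mathbf K(g).\tag{2.2}$$

Put $s_\alpha=\epsilon^{4i+13j}$, and note that $4i+13j\le24$ for our nine monomials. For $f=z^4+\sum_\alpha f_\alpha m_\alpha\in\mathcal F$, define the affine polynomial

$$\ell_{f,\epsilon}=\frac{C\tau}{\epsilon^{52}}+\sum_\alpha\frac{f_\alpha u_\alpha}{s_\alpha}+\sum_\alpha\frac{f_\alpha^2\,\epsilon^{52}}{4s_\alpha^2}.$$

By (2.2), on $\mathbf K(g)$ we have

$$\ell_{f,\epsilon}\ \ge\ f\Big(\frac\theta{\epsilon^4},\frac z{\epsilon^{13}}\Big)+\sum_\alpha\Big(\frac{u_\alpha-m_\alpha}{\epsilon^{26}}+\frac{f_\alpha\epsilon^{26}}{2s_\alpha}\Big)^2\ \ge\ 0 .$$

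For $(\theta,z)\in(0,1)^2$, let $x_\epsilon\in M\subset\mathbf K(g)$ be the point with coordinates $(\epsilon^4\theta,\epsilon^{13}z,0)$. There $\omega=O(\epsilon^{26})$, so $u_\alpha(x_\epsilon)/s_\alpha\to m_\alpha(\theta,z)$. Every monomial $\theta^iz^j\in W_{28}$ other than $z^4$ has $4i+13j>52$. Hence $\epsilon^{-52}\tau(x_\epsilon)\to cz^4$ for a constant $c$, and $Cc\ge1$ by (2.2). Therefore

$$\ell_{f,\epsilon}(x_\epsilon)\longrightarrow f(\theta,z)+(Cc-1)z^4 .$$

If $\mathrm{co}(\mathbf K(g))$ had a SDr, then (F) would factorize the left sides with a fixed size. Lemma 1 would factorize the limit, contradicting Lemma 3. □

## 3. Stability of the obstruction

### 3.1. Versal flat points

Let $J\subset\mathcal O$ be the ideal generated by the partial derivatives of $F$. Since $F\in W_{28}$, we have $J\subset W_{14}$.

**Definition 2.** The *defect* of a flat point is the codimension in $\mathcal O$ of

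$$T:=V+J+W_{28}.$$

The flat point is *versal* if its defect is zero.

This adapts the infinitesimal versality condition of singularity theory [1]. A versal flat point is full. Conversely,

$$\text{a full flat point has defect at most }25.\tag{3.1}$$

Indeed, the Hessian of $F$ in $\xi$ is positive definite at the origin, so the equations $\partial F/\partial\xi=0$ eliminate $\xi$. Thus $\mathcal O/(J+W_{28})$ is spanned by the $14+11+7+4=36$ monomials $\theta^iz^j$ of weight less than 28. The image of $V$ in this space has dimension at least $\dim\mathcal O/W_{14}=11$.

**Lemma 5.** *Let $g$, $p$, $\tau$ and coordinates satisfying condition 1 depend analytically on a parameter $\pi$. Suppose that they form a flat point for $\pi=0$, and that $F^\pi\in W_{28}$ for all $\pi$. Fix a bounded set $D$. Then they form a flat point for all small $\pi$ with $\mathbf K(g^\pi)\subset D$. Fullness is preserved, and the defect does not increase.*

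*Proof.* The part of weight 28 of $F^\pi$ stays positive away from the origin. By Taylor's formula, the rest of $F^\pi$ is $o(\omega^2)$ uniformly in $\pi$. The $\lambda^\pi_j(0)$ stay positive. So condition 3 holds, and (2.1) holds in an open neighborhood $U$ of $p^0$ that does not depend on $\pi$.

Suppose there were points of $\mathbf K(g^\pi)\setminus U$ with $\tau^\pi\le0$ and $\pi\to0$. They lie in $D$, and a limit point would violate condition 2 at $\pi=0$. So condition 2 holds. The last assertion follows from lower semicontinuity of rank in the finite-dimensional space $\mathcal O/W_{28}$. □

**Theorem 6.** *Let $g\in\mathcal P_{n,d}$ have a versal flat point, and let $D$ be bounded. Every $g'\in\mathcal P_{n,d}$ close enough to $g$ with $\mathbf K(g')\subset D$ has a versal flat point. In particular, $\mathrm{co}(\mathbf K(g'))$ has no SDr.*

*Proof.* Let $\chi_{g'}$ parametrize $\{g'=0\}$ near $p$ by $(\theta,z,\xi)$. Let $Q$ range over the small polynomial maps $\mathbb R^{n-m}\to\mathbb R^{n-m}$ of degree at most 14, and let $\tau'$ be affine. The map

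$$(g',\tau',Q)\longmapsto\tau'\circ\chi_{g'}\circ(\mathrm{id}+Q)\ \in\ \mathcal O/W_{28}$$

is analytic and vanishes at $(g,\tau,0)$. Its derivative there with respect to $(\tau',Q)$ is $(\dot\tau,\dot Q)\mapsto\dot\tau|_M+\nabla F\cdot\dot Q$. By versality, this derivative is onto.

The implicit function theorem gives $\tau'$ and $Q$, analytic in $g'$, for which the map vanishes. Apply Lemma 5 with the point $\chi_{g'}(Q(0))$ and the coordinates $\big((\mathrm{id}+Q)^{-1}(\theta,z,\xi),\,g'\big)$. Then apply Theorem 4. □

### 3.2. Examples with a quartic or a cubic

Let $\mathcal A$ be the set of the 35 pairs $(i,j)\in\mathbb N^2\setminus\{(0,0)\}$ with $2i+7j<28$. Take variables $x=(x_{ij})_{(i,j)\in\mathcal A}$, and set $x_{ij}=0$ when $2i+7j\ge28$. Write $\theta=x_{10}$ and $z=x_{01}$. With further variables $y\in\mathbb R^k$, $k\ge0$, and a parameter $\epsilon>0$, put

$$P=\sum_{(i,j)\in\mathcal A}\big[(x_{i+1,j}-\theta x_{ij})^2+(x_{i,j+1}-zx_{ij})^2\big]+\epsilon(x_{70}^2+x_{02}^2)+\|y\|^2 .$$

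Let $\xi$ consist of $y$ and the differences $x_{ij}-\theta^iz^j$ for $(i,j)\in\mathcal A$ with $i+j\ge2$.

Every expression squared in $P$ is $O(\omega)$. Conversely, for bounded $(\theta,z)$, induction on $i+j$ gives $\xi=O(\sqrt P)$, and then $\theta^7,z^2=O(\sqrt P)$. Also $\sqrt P\ge(|\theta|-1)\|x\|\ge(|\theta|-1)|\theta|$ when $|\theta|\ge1$, and similarly for $z$. So $P\asymp\omega^2$, the only zero of $P$ is the origin, and $\{P\le1\}$ is compact.

For $\epsilon=0$, the vector $\partial P/\partial\xi$ is congruent modulo $W_{28}$ to an invertible matrix times $\xi$. So the affine polynomials in $(x,y)$ span $\mathcal O/((\partial P/\partial\xi)+W_{28})$. By semicontinuity of rank this remains true for small $\epsilon>0$. Fix such an $\epsilon$.

**Example 1** (one quartic, $n\ge36$). Add a variable $t$, and let $g_1=t-t^2-P$ and $\tau=t$. The set $\mathbf K(g)$ is compact. On $M$ we have $F-F^2=P$, so $F\asymp P$, and the partial derivatives of $F$ and of $P$ generate the same ideal. Hence the origin is a versal flat point.

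**Example 2** (one quadric and one cubic, $n\ge37$). Add variables $t$ and $w$, and let

$$g_1=w-\|x\|^2,\qquad g_2=t-t^2-P-(1+\theta^2+z^2)\,g_1,\qquad\tau=t .$$

The quartic part of $P$ is $(\theta^2+z^2)\|x\|^2$, so $g_2$ is cubic. On $\mathbf K(g)$ we have $t-t^2\ge P+g_1$, which gives compactness and condition 2. Moreover $\lambda_1(0)=\lambda_2(0)=1$, and $F$ is as in Example 1. Again the origin is a versal flat point.

## 4. Three quadrics

With three quadrics we cannot impose the relations $x_{i+1,j}=\theta x_{ij}$ by summing their squares. We impose such relations through a Lorentzian form instead. Versality then needs a separate argument.

### 4.1. A flat point

Let $k\ge1$. On $\mathbb R^{9+k}$, with variables $x_0,\dots,x_7,z_0,\dots,z_k$, put

$$a=(x_0,\dots,x_6,z_0,\dots,z_{k-1}),\qquad b=(x_1,\dots,x_7,z_1,\dots,z_k).$$

For vectors of this length, indexed from 0, define

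$$\phi(u)=u_0+3u_2+3u_4+u_6,\qquad\langle u,v\rangle=\sum_{i=0}^6\binom6iu_iv_i+\sum_{i\ge7}u_iv_i,$$

and $[u,v]=\phi(u)\phi(v)-\langle u,v\rangle$. The vector $v_\theta=(1,\theta,\dots,\theta^6,0,\dots,0)$ satisfies $\phi(v_\theta)=(1+\theta^2)^3$ and $[v_\theta,v_\theta]=0$. Let

$$t=1-\phi(a)^2-x_7^2,\qquad S=\begin{pmatrix}[a,a]+t&[a,b]\\ [a,b]&[b,b]+t\end{pmatrix},\qquad\tau=1-\phi(a).$$

The entries of $S$ are centered quadrics, and $S_{11}=1-\langle a,a\rangle-x_7^2$. Let $p$ be the point with $x_0=1$ and all other variables zero. Then $S(p)=0$ and $\tau(p)=0$. Near $p$, put

$$\theta=x_1/x_0,\quad z=z_0,\quad e_i=x_i-x_0\theta^i,\quad e_i'=z_i-z\theta^i,\quad\xi=(e_4,\dots,e_7,e_1',\dots,e_k').$$

**Lemma 7.**

(a) *At every point other than $p$ where $S\succeq0$, one has $\tau>0$.*

(b) *$(\theta,z,\xi,S_{11},S_{12},S_{22})$ are local coordinates at $p$, and $d\tau=\frac12dS_{22}$ at $p$.*

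(c) *On $M=\{S=0\}$ one has $\tau\asymp\omega^2$. Moreover $V+W_{14}$ contains $\theta^i$ for $i\le6$ and $z\theta^i$ for $i\le k$.*

*Proof.* (a) Choose a unit vector $(\alpha,\beta)$ such that $u=\alpha a+\beta b$ has $\phi(u)=0$. Then

$$0\le(\alpha,\beta)S(\alpha,\beta)^T=t-\langle u,u\rangle .$$

Hence $t\ge0$, and so $\tau\ge0$.

If $\tau=0$, then $t=x_7=0$ and $u=0$. Since $a\ne0$, we get $b=\sigma a$ for a real $\sigma$. Thus $x_i=x_0\sigma^i$ and $z_i=z_0\sigma^i$. Now $\phi(a)=1$ and $x_7=0$ force $\sigma=0$ and $x_0=1$. Finally $S_{11}=-z_0^2\ge0$ gives $z_0=0$.

(b) At $p$, the differentials of $\theta,z,\xi$ are those of the variables other than $x_0,x_2,x_3$. In addition,

$$dS_{11}=-2dx_0,\qquad dS_{12}=3dx_3+3dx_5+dx_7,\qquad dS_{22}=-2(dx_0+3dx_2+3dx_4+dx_6).$$

(c) Let $r=b-\theta a$. Its entries are $e_{i+1}-\theta e_i$ and $e'_{i+1}-\theta e'_i$, and $e_0=e_1=e'_0=0$. So $r_0=0$ and $\|r\|\asymp|e_2|+|e_3|+\|\xi\|$. On $M$,

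$$[a,a]=-t,\qquad[a,r]=\theta t,\qquad[r,r]=-(1+\theta^2)t.\tag{4.1}$$

The last equation gives $t=O(\|r\|^2)$. As we approach $p$, the vector $a$ tends to $v_0$, and $[v_0,r]=\phi(r)$. So the second equation gives $\phi(r)=o(\|r\|)$, that is,

$$3e_3+3e_5+e_7=o(\|r\|).$$

The last equation of (4.1) now shows that $t\asymp\|r\|^2$. Expanding the first one around the null vector $x_0v_\theta$ gives

$$2(3e_2+3e_4+e_6)=(1+o(1))z^2+o(\|r\|).$$

These two relations yield $\|r\|\asymp z^2+\|\xi\|$. Therefore

$$\tau(2-\tau)=t+(x_0\theta^7+e_7)^2\asymp\omega^2 .$$

Modulo $W_{14}$ we now have $x_i\equiv x_0\theta^i$, $z_i\equiv z\theta^i$, and $1\equiv\phi(a)\equiv x_0(1+\theta^2)^3$. Since $\theta^7\equiv0$, each $\theta^i\equiv x_0\theta^i(1+\theta^2)^3$ is congruent to a linear combination of $x_0,\dots,x_6$. □

**Example 3.** Let $g=(S_{11}+S_{12},\ S_{11}-S_{12},\ S_{22}-S_{11})$. Then $S\succeq0$ on $\mathbf K(g)$. This set is compact, since $S_{11}\ge0$ bounds all variables except $z_k$, and $S_{22}\ge0$ bounds $z_k$. Also $S_{22}=\frac12(g_1+g_2)+g_3$. By Lemma 7 and Theorem 4, $\mathrm{co}(\mathbf K(g))$ has no SDr. For $k=1$, this is an explicit example in $\mathbb R^{10}$ with integer coefficients.

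Call a triple of centered quadrics $g_j=c_j-X^TA_jX$ *ellipsoidal* if $c_1,c_2,-c_3>0$ and $A_1,A_2,-A_3\succ0$. After a linear change of variables, $\mathbf K(g)$ is then the intersection of two concentric ellipsoids with the open unit ball removed.

**Example 4.** For small $\delta>0$, let

$$g_{1,2}=S_{11}\pm\delta S_{12}+\delta^2S_{22},\qquad g_3=-S_{11}-\tfrac12\delta^2S_{22}.$$

We claim that $g$ is ellipsoidal and that $p$ is a flat point.

If $\Lambda\succ0$ is close to $\mathrm{diag}(1,0)$, then $\operatorname{tr}(\Lambda S)$ equals $\operatorname{tr}\Lambda$ minus a positive definite form. Indeed, this form is the sum of a form in $x$ close to $\sum_{i\le 6}\binom6ix_i^2+x_7^2$ and of $\sum_{i<k}(z_i,z_{i+1})\Lambda(z_i,z_{i+1})^T$. So $g$ is ellipsoidal.

Since $g_1+g_2+2g_3=\delta^2S_{22}$, conditions 1 and 3 follow from Lemma 7. The same identity gives

$$\mathbf K(g)\subset C_\delta:=\{|S_{11}|\le\delta S_{22},\ |S_{12}|\le\delta S_{22}\}.$$

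Near $p$ we have $\tau=F+\frac12S_{22}+o(\|S\|)$. So there is an open neighborhood $U$ of $p$ such that $\tau>0$ on $(C_1\cap U)\setminus\{p\}$.

The sets $(C_\delta\setminus U)\cap\{\tau\le0\}$ are compact for small $\delta$, as one sees by taking $\Lambda=\mathrm{diag}(1,\delta)$. They shrink as $\delta\downarrow0$, and their intersection is empty by Lemma 7(a). Hence they are empty for small $\delta$, which proves condition 2.

### 4.2. Removing the defect

Call a flat point of an ellipsoidal triple *admissible* if it is full, $1-\tau$ is a linear form, and the Lagrangian

$$L=\tau-\sum_j\lambda_j(0)g_j$$

has a Hessian of corank at most one.

For $k=3$, Example 4 gives an admissible flat point in $\mathbb R^{12}$. It is full by Lemma 7(c). The quadratic part of $2L=2\tau-S_{22}$ is

$$\phi(a)^2+\big(\langle b,b\rangle+b_6^2-\phi(b)^2\big).$$

The form in brackets is nondegenerate in $b$, because $1+\frac9{15}+\frac9{15}+\frac12\ne1$. Since $(\phi(a),b,z_0)$ are linear coordinates, the corank is one.

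**Lemma 8.** *Suppose that an ellipsoidal triple in $\mathbb R^n$ has an admissible flat point of defect $e$. Then some ellipsoidal triple in $\mathbb R^{n+1}$ has an admissible flat point of defect at most $\max(e-1,0)$.*

*Proof.* We find a series missing from $T$, and we introduce a variable that takes its place.

1\. *An identity.* Put $\mu=\sum_jc_j\lambda_j$, and let $\mathcal E=\sum_iX_i\,\partial/\partial X_i$. Then $\mathcal E\tau=\tau-1$, and $\mathcal Eg_j=-2c_j$ on $M$. The chain rule in the coordinates $(\theta,z,\xi,g)$ gives

$$2\mu\equiv1\pmod{J+W_{28}}.\tag{4.2}$$

2\. *A missing series.* Let $I\subset\mathcal O$ be the ideal generated by the $\lambda_j-\lambda_j(0)$. The ring $\mathcal O/(J+I)$ is the ring of analytic germs at $p$, modulo the $g_j$ and all partial derivatives of $L$. In the original variables, these derivatives are affine and define a point or a line through $p$. On such a line, $g_1$ is a nonzero quadratic polynomial. So this ring is spanned by affine polynomials, and $\mathcal O=T+I$.

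Suppose that $\lambda_iV\subset T$ for all $i$. Then $\lambda_iT\subset T$, and hence $I^l\subset T+I^{l+1}$ for every $l$. Since $I^{14}\subset W_{28}$, it follows that $T=\mathcal O$.

So if $e>0$, there are $i$ and $v\in V$ with $\lambda_iv\notin T$. By fullness, there is $w\in V$ with $\lambda_iv-w\in W_{14}$. We may take $v$ and $w$ to be linear forms, since $1\equiv1-\tau$ modulo $W_{28}$. Define the linear forms $R_j=\delta_{ij}v-2c_jw$, where $\delta_{ij}$ is the Kronecker symbol. By (4.2),

$$\rho:=\sum_j\lambda_jR_j=\lambda_iv-2\mu w\quad\text{satisfies}\quad\rho\in W_{14},\qquad\rho\notin T .$$

If $e=0$, take $R_j=0$ and $\rho=0$.

3\. *The new triple.* With a new variable $y$ of weight 14, put

$$\tilde g_j=g_j-c_jy^2-\epsilon\,yR_j .$$

For small $\epsilon$ this triple is ellipsoidal, and the sets $\mathbf K(\tilde g)$ are uniformly bounded. Keep $\tau$, and use the coordinates $(\theta,z,(\xi,y),\tilde g)$ at $(p,0)$. On $\{\tilde g=0\}$ we have $g_j=c_jy^2+\epsilon yR_j$. Expanding $\tau$ in $y$ gives

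$$\tilde F=F+\epsilon\,y\rho+y^2h,\tag{4.3}$$

where $h$ is analytic in $(\theta,z,\xi,y,\epsilon)$ and equals $\mu$ when $y=\epsilon=0$. As $\rho\in W_{14}$, every term of $\tilde F$ has weight at least 28.

Take first $\epsilon=0$. Then $(x,y)\in\mathbf K(\tilde g)$ means that $|y|\le1$ and $x\in\sqrt{1-y^2}\,\mathbf K(g)$. This gives condition 2. Since $\mu(0)=\frac12$, the point $(p,0)$ is a full flat point, with Lagrangian $L+\frac12y^2$. By Lemma 5 and semicontinuity of rank, $(p,0)$ is an admissible flat point for all small $\epsilon$.

4\. *The new defect.* By (4.3) and the implicit function theorem, the equation $\partial\tilde F/\partial y=0$ has a solution $y=\epsilon\psi_\epsilon(\theta,z,\xi)$. Here $\psi_\epsilon$ is analytic in $\epsilon$, it vanishes at the origin, and

$$\psi_0=-\rho/(2\mu)\equiv-\rho\pmod{J+W_{28}}.$$

Substituting this solution for $y$ maps the new power series ring onto $\mathcal O$. The kernel is generated by $\partial\tilde F/\partial y$, so it lies in the new space $\tilde T$. Hence the new defect is the codimension of the image of $\tilde T$.

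For $\epsilon\ne0$, this image contains:

- the ideal $W_{28}$;
- the images of the affine polynomials in the old variables, which tend to the elements of $V$ as $\epsilon\to0$;
- the ideal generated by the images of $\partial_\theta\tilde F,\partial_z\tilde F,\partial_\xi\tilde F$, which tend to the generators of $J$;
- the image $\psi_\epsilon$ of $y/\epsilon$, which tends to $\psi_0$.

By semicontinuity of rank in $\mathcal O/W_{28}$, for small $\epsilon\ne0$ the new defect is at most the codimension of $T+\mathbb R\rho$. This codimension is $\max(e-1,0)$. □

**Theorem 9.** *For every $n\ge37$ there is an ellipsoidal triple $g$ in $\mathbb R^n$ with a versal flat point. For every triple $g'$ of quadratic polynomials close enough to $g$, centered or not, $\mathbf K(g')$ is compact with nonempty interior and $\mathrm{co}(\mathbf K(g'))$ has no SDr.*

*Proof.* Start from the admissible flat point in $\mathbb R^{12}$. Its defect is at most 25 by (3.1). Applying Lemma 8 exactly $n-12\ge25$ times gives $g$. Since $A_1\succ0$, the sets $\mathbf K(g')$ are uniformly bounded for $g'$ near $g$. Now apply Theorem 6. □

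The centered triples near $g$ satisfy every hypothesis of [9, Theorem 3] except $m=2$. By [9, Theorem 2], the S-BDR property fails for these sets at every order, whatever polynomials are used to describe them.

## 5. Arbitrary degrees

**Theorem 10.** *Let $d=(d_1,\dots,d_m)$ be a list of positive integers.*

(a) *Suppose that $n\ge37$, some $d_j$ is even, and $\sum_j(d_j-1)\ge3$. Then there is a nonempty open set of $g\in\mathcal P_{n,d}$ for which $\mathbf K(g)$ is compact with nonempty interior and $\mathrm{co}(\mathbf K(g))$ has no SDr.*

(b) *Suppose that $n\ge37$, some $d_j$ is even, and all $d_j\ge2$. Then $\mathrm{co}(\mathbf K(g))$ is SDr for almost every $g\in\mathcal P_{n,d}$ with $\mathbf K(g)$ compact if and only if $d=(2)$ or $d=(2,2)$.*

*Proof.* (a) After reordering, $d_1$ is even and one of three cases holds:

- $d_1\ge4$;
- $d_1=2$ and $d_2\ge3$;
- $d_1=d_2=d_3=2$.

Take the system of Example 1, Example 2 or Theorem 9, respectively. In each case the homogeneous part of $g_1$ of degree $d_1$ is nonpositive.

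Replace $g_1$ by $g_1-\epsilon\|X\|^{d_1}$ with $\epsilon>0$ small. This shrinks $\mathbf K(g)$, so by Theorem 6 the system still has a versal flat point. The leading form of $g_1$ is now negative definite. Hence $\{g_1'\ge0\}$ lies in a fixed ball $D$ for all $g_1'\in\mathbb R[X]_{d_1}$ near $g_1$.

Complete the system with constant polynomials $g_j=1$. Their small perturbations are positive on $D$ and do not change the set. Theorem 6 now applies to a whole neighborhood of $g$ in $\mathcal P_{n,d}$.

(b) Every list other than $(2)$ and $(2,2)$ is covered by (a).

For these two lists, Sard's theorem applied to the constant terms shows that, for almost every $g$, the gradients of the active constraints are everywhere independent. Then $\mathbf K(g)$ is the closure of $\{g>0\}$. Yildiran's theorem [15] states that the convex hull of a nonempty set defined by at most two strict quadratic inequalities is $\mathbb R^n$ or the solution set of a strict LMI. When $\mathbf K(g)$ is compact and nonempty, $\mathrm{co}(\mathbf K(g))$ is the closure of this solution set, and so it is SDr. □

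**Remark 11.** The parity assumption loses nothing when $n>m$. If all $d_j$ are odd, the leading forms have a common zero on the unit sphere by the Borsuk–Ulam theorem. Generically their gradients are independent there. They are then all positive in some direction, and $\mathbf K(g)$ is unbounded.

**Remark 12.** The approximate SDr of [9, Theorem 6] cannot have bounded size on these open sets, and neither can any other. Suppose there were SDr sets of a fixed size between $\mathrm{co}(\mathbf K(g))$ and its $\epsilon$-neighborhood, for all $\epsilon>0$. Then (F) would factorize $\ell(x)+\epsilon\|\nabla\ell\|$ with a fixed size, for $x\in\mathbf K(g)$ and affine $\ell\ge0$ on $\mathbf K(g)$. Lemma 1 would factorize $\ell(x)$, which the proof of Theorem 4 excludes.

## 6. Conclusion

For nonlinear inequalities in dimension at least 37, with one degree even, generic semidefinite representability of compact convex hulls holds only for one or two quadrics. It already fails on an open set for three quadrics, for a quadric and a cubic, and for a single quartic.

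We do not claim that the dimension 37 is optimal, and we give no estimate for the size of the open sets. We also leave open the case of two quadrics together with affine inequalities.
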